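# Binary GLM mixtures: when the conditional classification likelihood reduces to maximum score

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum conditional classification likelihood estimator ($ML_{cc}E$) and the criterion $ICL^*$ have been studied for GLM mixtures with coefficients in a fixed compact set and weights at least $\pi_->0$. We examine how far compactness can be relaxed when the response is binary and the model has an intercept. With unrestricted coefficients, the two-component problem reduces to Manski's maximum score problem on every sample if and only if $\pi_-\ge\pi_*$, where $\pi_*\approx0.1612$ is explicit. If $\pi_-\ge\pi_*/2$, then $ICL^*$ with unrestricted coefficients never selects more than two components. We then derive exact rates when the coefficients are bounded by $R_n\to\infty$, for the logit link, one uniform covariate, and a smooth regression function that crosses $1/2$ once, transversally, with Bayes error close to $1/2$. In this setting the root-$n$ rate is lost however slowly $R_n$ grows. The estimation error tends to zero if and only if $R_n=o(n^{1/3})$, and it is then of exact order $(R_n^3/n)^{1/2}$. This also occurs for correctly specified mixtures whose order $ICL^*$ recovers.

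*Keywords:* Conditional classification likelihood, GLM, Maximum score, Cube root asymptotics.

## 1. Introduction

The conditional classification likelihood $L_{cc}$ is obtained by subtracting the entropy of the posterior labels from the log-likelihood of a mixture. Baudry (2015) used it to explain the ICL criterion of Biernacki, Celeux, and Govaert (2000) for Gaussian mixtures. Lopez and Milhaud (2014) extended the theory to unbounded contrasts and to mixtures of generalized linear models (GLM), including logit and probit models. They obtain a root-$n$ rate for the $ML_{cc}E$ when the parameter set is compact, the weights are bounded below, and the population maximizer is interior and nondegenerate. They infer from the limits of the contrast that compactness is necessary, and they conclude that the usual GLM families behave alike in this respect. Neither paper gives a lower bound, or describes the estimator when the parameter set is enlarged.

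Binary responses are a natural test case. Mixtures of binary regressions are identifiable under suitable conditions on the design and the coefficients (Auder, Gassiat, and Loum (2018), Li, Zhang, and Bing (2026)). However, one observation says little about its own label. Hayashida and Sugasawa (2026) quantify this for binomial logistic mixtures, and use a vanishing entropy term to discourage concentrated posteriors. The $L_{cc}$ contrast rewards such posteriors, with a weight that does not vanish. Classification likelihoods have been known to be biased since Bryant and Williamson (1978). We show that with a binary response the effect can be much stronger: the procedure becomes the maximum score method of Manski (1975), which looks for a half-space with the fewest classification errors.

Our first result identifies when this happens. It is a familiar observation that maximum score is the maximum likelihood method for a half-space whose labels are flipped with constant probability. That model is a limit of two-component mixtures, and it has zero entropy. What we prove is that it dominates every mixture whose largest weight is at most $1-\pi_*$, for every sample, link, dimension and order. The constant $\pi_*$ is optimal.

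Our second result gives, in a one-covariate logistic setting with weak signal, matching upper and lower bounds on the estimation error for every sequence of coefficient bounds $R_n\to\infty$. The fitted threshold behaves like a smoothed maximum score estimator with bandwidth $1/R_n$. The resulting rates are classical for score estimators: $n^{-1/3}$ is due to Chernoff (1964) and Kim and Pollard (1990), and $n^{-2/5}$ after smoothing to Horowitz (1992). The new step is to show that the global maximizer over all mixture parameters has this form.

Section 2 contains the reduction to maximum score, and section 3 its consequence for $ICL^*$. Rates and a correctly specified example are given in section 4. Two auxiliary results are left to the appendices.

## 2. The $ML_{cc}E$ with a binary response

### 2.1. Context of binary regression mixtures

An observation is $Y=(Z,X)$, with $Z\in\{0,1\}$ and $X\in\mathbb R^D$, $D\ge1$. The inverse link $F$ is a continuous increasing bijection from $\mathbb R$ onto $(0,1)$. Component $i$ is given by
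$$p_i(x)=F(\beta_{i0}+\beta_{i1}^Tx),\qquad f_i(y)=p_i(x)^z(1-p_i(x))^{1-z}.$$
Fix $\pi_-\in(0,1/2)$. For $R\le\infty$, let $\Psi_g(R)$ be the set of $g$-component parameters $\psi$ with weights $\pi_1\ge\dots\ge\pi_g\ge\pi_-$ and real coefficients bounded by $R$ in absolute value. With $\tau_i=\pi_if_i/\sum_l\pi_lf_l$, the contrast is
$$\ell_\psi=\ln L_{cc}(\psi;\cdot)=\ln\sum_i\pi_if_i+\sum_i\tau_i\ln\tau_i=\sum_i\tau_i\ln(\pi_if_i).$$
We write $P\ell_\psi$ for its expectation under a law $P$, and $P_n$ for the empirical law of $Y_1,\dots,Y_n$. The $ML_{cc}E$ maximizes $P_n\ell_\psi$.

For $a,b\ge0$, let
$$\Lambda(a,b)=\frac{a\ln a+b\ln b}{a+b},\qquad \Lambda(0,0)=-\infty .$$
This function is continuous with values in $[-\infty,\infty)$, and $\Lambda(ca,cb)=\ln c+\Lambda(a,b)$. For $g\ge2$, put $\bar\pi=1-\pi_1$, $s=f_1$ and $t=\sum_{i\ge2}\pi_if_i/\bar\pi$. Then
$$\ell_\psi\le\ln\max_i\pi_if_i,\qquad \ell_\psi\le\Lambda(\pi_1s,\bar\pi t).\tag{1}$$
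The second inequality holds because merging labels decreases entropy. It is an equality when $g=2$.

### 2.2. Step mixtures and maximum score

Let $\mathcal H$ consist of the open and closed half-spaces, together with $\emptyset$ and $\mathbb R^D$. Define
$$\varepsilon(P)=\inf_{H\in\mathcal H}P(Z\ne\mathbf 1_H(X))\le 1/2 .$$
A half-space attaining $\varepsilon(P_n)$ is a *maximum score estimator*.

A *step mixture* has weights $(w,1-w)$ and components $p_1=\mathbf 1_H$, $p_2=1-\mathbf 1_H$. Its contrast is $\ln w$ if $z=\mathbf 1_H(x)$, and $\ln(1-w)$ otherwise. It is a limit of mixtures with $p_1=F(\eta)$ and $p_2=F(-\eta)$, where the affine function $\eta$ tends to $+\infty$ on $H$ and to $-\infty$ elsewhere. The contrasts of these mixtures are uniformly bounded, since $\max(f_1,f_2)\ge\min(F(0),1-F(0))$. Writing $\varepsilon=\varepsilon(P)$, we obtain
$$\sup_{\Psi_2(\infty)}P\ell_\psi\ \ge\ V(P):=\max_{1/2\le w\le1-\pi_-}\{(1-\varepsilon)\ln w+\varepsilon\ln(1-w)\}.\tag{2}$$
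If $\varepsilon\ge\pi_-$, then $V(P)=-h(\varepsilon)$, where $h(a)=-a\ln a-(1-a)\ln(1-a)$.

Call $p:\mathbb R^D\to[0,1]$ an *index function* if each set $\{p>c\}$ and $\{p<c\}$ agrees $P$-almost everywhere with an element of $\mathcal H$. The functions $p_i$ and $1-p_i$ are of this kind.

**Lemma 1.** *Let $p$ be an index function, and let $f(y)$ equal $p(x)$ if $z=1$ and $1-p(x)$ if $z=0$. If $\chi$ is continuous and nondecreasing on $[0,1]$ with $\chi(0)=0$, then*
$$P\chi(f)\le(1-\varepsilon(P))\chi(1)-\tfrac12P[\chi(1)-\chi(f)-\chi(1-f)].$$
*In particular, $Pf\le1-\varepsilon(P)$.*

*Proof.* The function $q(a)=\frac12[\chi(1)+\chi(a)-\chi(1-a)]$ is continuous and nondecreasing, with $q(0)=0$ and $q(a)+q(1-a)=\chi(1)$. Put $H_c=\{q(p)>c\}$. For both values of $z$,
$$q(f(y))=\int_0^{\chi(1)}\mathbf 1\{z=\mathbf 1_{H_c}(x)\}\,dc .$$
Each $H_c$ has the form $\{p>c'\}$. Hence $Pq(f)\le(1-\varepsilon(P))\chi(1)$, which is the claim. □

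### 2.3. A sharp bound for the contrast

Define
$$\rho_*=\min_{r>1}\frac{r}{1-r^{-r/(1+r)}}\approx5.204,\qquad \pi_*=\frac1{1+\rho_*}\approx0.1612.\tag{3}$$
The ratio tends to infinity at both ends of $(1,\infty)$, exceeds $r^2/(r-1)\ge4$, and equals $5.205\ldots$ at $r=5/2$. Thus $4<\rho_*<5.21$, and the proofs use no finer estimate.

**Theorem 1.** *Let $P$ be any law, $\varepsilon=\varepsilon(P)$, $g\ge2$ and $\psi\in\Psi_g(\infty)$.*

*(i) If $\pi_1\le1-\pi_*$, then $P\ell_\psi\le(1-\varepsilon)\ln w+\varepsilon\ln(1-w)$, where $w=\max(\pi_1,1/2)$.*

*(ii) For arbitrary weights, $P\ell_\psi\le\ln\pi_1-\varepsilon\ln\min(4,\pi_1/\pi_2)$.*

*(iii) If $\pi_-\ge\pi_*$, then (2) is an equality for every $P$. If $\pi_-<\pi_*$, it is strict for some empirical law.*

*Proof.* If $\pi_1\le1/2$, then (i) follows from (1). In Steps 1 to 3 we therefore assume that $\rho=\pi_1/\bar\pi\in(1,\rho_*]$. We bound the contrast by a function of $s$ plus a function of $t$, chosen so that Lemma 1 applies to both.

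**Step 1: a separable majorant.**
Let $\phi(r)=\ln r/(1+r)$. Its derivative has the sign of $1+1/r-\ln r$, so $\phi$ is unimodal and increases on $(0,3]$. Put $\kappa=\max(0,\phi(\rho/2))$.

We have $\kappa<\phi(\rho)$. Indeed $\phi(\rho)>0$, and $\phi(\rho/2)<\phi(\rho)$ is equivalent to $\rho\ln(\rho/4)<\ln4$. The latter holds because $5.21\ln(5.21/4)<1.38<\ln4$.

Define $M(r)=0$ for $0\le r\le1$, and
$$M(r)=\max\{\ln r-\kappa,\ \ln r-\phi(r)\}\qquad(r\ge1).$$
This function is continuous and strictly increasing on $[1,\infty)$, and $M(\rho)=\ln\rho-\kappa$. We claim that
$$\Lambda(r,t)\le M(r)+\kappa(1-t),\qquad r\ge0,\quad 0\le t\le1.\tag{4}$$
For $r\le1$ the left-hand side is nonpositive. For $r\ge1\ge t>0$, we have $\Lambda\ge\ln t$, so that
$$\partial_t\Lambda=\frac{1+\ln t-\Lambda}{r+t}\le\frac1{2t},\qquad \partial_t^2\Lambda=\frac{1/t-2\partial_t\Lambda}{r+t}\ge0 .$$
Convexity gives $\Lambda(r,t)\le\ln r-t\phi(r)$, and (4) follows. Equality in (4) requires $t=1$ when $r=0$. It requires $t=0$ when $r=\rho$, because $\kappa<\phi(\rho)$.

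**Step 2: the two responses.**
We show that
$$M(r)+M(\rho-r)\le M(\rho),\qquad 0\le r\le\rho,\tag{5}$$
with strict inequality if $\rho<\rho_*$ and $0<r<\rho$. By symmetry, take $0<r\le\rho/2$. If $r\le1$, the left-hand side is $M(\rho-r)<M(\rho)$.

If $r>1$, then $\kappa=\phi(\rho/2)\ge\phi(r)$. Unimodality gives $\phi(\rho-r)\ge\min(\phi(\rho/2),\phi(\rho))=\kappa$. Hence (5) reads
$$\frac{r\ln r}{1+r}+\ln\Big(1-\frac r\rho\Big)\le0 .\tag{6}$$
This is equivalent to $\rho\le r/(1-r^{-r/(1+r)})$, which holds by (3), strictly if $\rho<\rho_*$.

**Step 3: proof of (i).**
By (1) and (4), $\ell_\psi\le\ln\bar\pi+M(\rho s)+\kappa(1-t)$. Lemma 1 and (5) give $PM(\rho s)\le(1-\varepsilon)(\ln\rho-\kappa)$. Lemma 1 applied to each $1-p_i$ gives $P(1-t)\le1-\varepsilon$. Therefore $P\ell_\psi\le\ln\bar\pi+(1-\varepsilon)\ln\rho$, which is (i).

**Step 4: proof of (ii).**
Put $r=\min(4,\pi_1/\pi_2)$ and $\chi(a)=\ln\max(ra,1)$. By (1), $\ell_\psi\le\ln(\pi_1/r)+\chi(s)$. Since $r^2a(1-a)\le r$, we have $\chi(a)+\chi(1-a)\le\chi(1)$. Lemma 1 gives the result.

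**Step 5: proof of (iii).**
The first assertion follows from (i). If $\pi_-<\pi_*$, choose a rational $\bar\pi\in(\pi_-,\pi_*)$. Then $\rho=(1-\bar\pi)/\bar\pi>\rho_*$, so the left-hand side of (6) equals some $\Delta>0$ for some $r\in(1,\rho)$.

Take $x_0\ne x_1$. Let $P$ give mass $\bar\pi$ to each of $(0,x_0)$ and $(1,x_0)$, and the remaining mass to $(1,x_1)$. This is an empirical law with $\varepsilon(P)=\bar\pi$. Use the weights $(1-\bar\pi,\bar\pi)$, set $p_1(x_0)=1-r/\rho$, and let $p_1(x_1)\to1$ and $p_2\to0$. Then $P\ell_\psi\to-h(\bar\pi)+\bar\pi\Delta>V(P)$. □

### 2.4. The $ML_{cc}E$ on large parameter sets

For smaller $\pi_-$, the reduction still holds when the data are noisy enough.

**Assumption 1.** *The error $\varepsilon=\varepsilon(P)$ satisfies $\pi_-<\varepsilon<1/2$ and $\ln(1-\pi_-)-\varepsilon\ln4<-h(\varepsilon)$.*

For each $\pi_-$, this holds for all $\varepsilon<1/2$ close enough to $1/2$. For instance, $0.42\le\varepsilon<1/2$ suffices when $\pi_-=0.1$. The assumption is used through the bound
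$$P\ell_\psi\le\ln(1-\pi_-)-\varepsilon\ln4\qquad\text{if }g\ge3,\text{ or if }g=2\text{ and }\pi_1>4/5.\tag{7}$$
When $\pi_1/\pi_2>4$, this is immediate from Theorem 1(ii). Otherwise $g\ge3$, and the same result gives
$$P\ell_\psi\le(1-\varepsilon)\ln\pi_1+\varepsilon\ln\pi_2\le\ln(\pi_1+\pi_2)-h(\varepsilon).$$
Then (7) follows from $\pi_1+\pi_2\le1-\pi_-$ and $h(\varepsilon)\ge\varepsilon\ln4$. Since $4/5<1-\pi_*$, (2) is therefore also an equality under Assumption 1.

**Corollary 1.** *Fix a sample with $\varepsilon(P_n)<1/2$. Suppose that $\pi_->\pi_*$, or that $P_n$ satisfies Assumption 1. Let $\hat\psi$ be any $ML_{cc}E$ over $\Psi_2(R)$. For all large $R$, the set $\hat H=\{\hat p_1>1/2\}$ is a maximum score estimator, and the Bayes rule assigns $Y_j$ to the first cluster if and only if $Z_j=\mathbf 1_{\hat H}(X_j)$. Both coefficient vectors tend to infinity in norm as $R\to\infty$.*

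*Proof.* From any sequence $R\to\infty$, extract a subsequence along which $\hat\pi_1$ and all $\hat p_i(X_j)$ converge, to $\pi_1$ and $p_i(X_j)$. The $p_i$ are index functions for $P_n$. Indeed, if $c'$ is slightly larger than $c$, then $\{p_i>c\}$ and $\{\hat p_i>c'\}$ eventually agree on the sample, and similarly for $\{p_i<c\}$.

By (2), the limit satisfies $P_n\Lambda(\pi_1s,\bar\pi t)\ge V(P_n)>-\ln2$, so $\pi_1>1/2$. Also $\pi_1<1-\pi_*$, either by hypothesis or by (7). Step 3 above uses only that the $p_i$ are index functions, so it applies to the limit, and all its inequalities must be equalities.

The strict form of (5) and Lemma 1 force $s\in\{0,1\}$ at every observation. The equality cases of (4) then force $t=1-s$. The limit is thus a step mixture, and its error must be $\varepsilon(P_n)$. As this holds for every subsequential limit, all the assertions follow. □

## 3. Consequences for the criterion $ICL^*$

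The selected order is
$$\hat g\in\underset{1\le g\le1/\pi_-}{\arg\max}\Big\{\sup_{\Psi_g(R)}P_n\ell_\psi-pen(g)\Big\}.$$
For $ICL^*$, $pen(g)=K_g\ln n/(2n)$, where $K_g$ is the dimension of the model.

**Corollary 2.** *Let $R=\infty$ and let $pen$ be strictly increasing. If $\pi_-\ge\pi_*/2\approx0.0806$, then $\hat g\le2$ on every sample. For any $\pi_-$, the same holds on every sample satisfying Assumption 1.*

*Proof.* Let $g\ge3$. In the first case $\pi_1\le1-2\pi_-\le1-\pi_*$, so Theorem 1(i) gives $P_n\ell_\psi\le V(P_n)$. In the second case, (7) gives the same bound. By (2), order 2 does at least as well, with a smaller penalty. □

**Remark 1:** if $\pi_-\ge\pi_*$, or under Assumption 1, the unconstrained criterion simply compares the likelihood of a single GLM with $V(P_n)$. The data enter the second quantity only through the smallest number of errors made by a half-space, whatever the true number of subpopulations.

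## 4. Application to logistic mixtures: exact rates

### 4.1. Description of the framework

From now on the observations are i.i.d. with law $P$, and $F(v)=\sigma(v)=1/(1+e^{-v})$. The absolute constant $\varepsilon_0\in[0.4,1/2)$ is that of Lemma B1.

**Assumption 2.** *$X$ is uniform on $[-1,1]$. The function $m(x)=P(Z=1\mid X=x)$ is $C^3$ on $[-1,1]$ with values in $(0,1)$. It equals $1/2$ at a single point $u_0$, which is interior, and $m'(u_0)>0$. Assumption 1 holds, and $\varepsilon=\varepsilon(P)>\varepsilon_0$.*

Put $m_1=m'(u_0)$, $m_2=m''(u_0)$, $L=\ln\frac{1-\varepsilon}{\varepsilon}\in(0,1/2)$, and
$$k(v)=\sigma(v+L)-\sigma(v)+(v+L)\sigma'(v+L).$$
Let $R=R_n\to\infty$ be finite. Let $\hat\psi$ and $\psi^b$ maximize $P_n\ell_\psi$ and $P\ell_\psi$ over $\Psi_2(R)$. Denote by $\hat u$ and $u^b$ the corresponding values of $-\beta_{10}/\beta_{11}$, the point where the first component crosses $1/2$.

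We write $T_n\asymp_Pr_n$ if $|T_n|/r_n$ and $r_n/|T_n|$ are both $O_P(1)$. Without a subscript or bar, $\pi$ denotes $3.14\ldots$

### 4.2. Rates for the $ML_{cc}E$

**Theorem 2.** *Under Assumption 2, the following hold for every sequence $R_n\to\infty$.*

*(i) For large $R$, the two slopes of $\psi^b$ equal $R$ and $-R$. Moreover,*
$$R^2(u^b-u_0)\to\frac{m_2(\pi^2-L^2)}{6m_1}.$$

*(ii) $\hat u-u^b\asymp_Pr_n:=\min\{(R/n)^{1/2},\,n^{-1/3}\}$.*

*(iii) If $R^3/n\to0$, then $\|\hat\psi-\psi^b\|_2=O_P((R^3/n)^{1/2})$ and*
$$(n/R)^{1/2}(\hat u-u^b)\Rightarrow\mathcal N\Big(0,\ \frac{\int k^2}{2m_1^2L^2}\Big).$$

*(iv) If $R^3/n\to\infty$, then $n^{1/3}(\hat u-u^b)\Rightarrow(2/m_1^2)^{1/3}\arg\max_v\{B(v)-v^2\}$, where $B$ is a two-sided standard Brownian motion.*

*Proof.* We first show that the maximizer is close to a step mixture, and that both components switch within a common interval of length $O(1/R)$. We then expand the contrast on that scale. Positive constants $c,C$ may change from line to line, and statements about the sample hold with probability tending to one. By passing to subsequences, we may assume that $R^3/n$ has a limit in $[0,\infty]$, and that either $R>n^{3/4}$ for all $n$ or $R\le n^{3/4}$ for all $n$.

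Let $S(u)=P(Z=\mathbf 1\{X>u\})-1/2$ and $G(u)=P(X\le u)$, with empirical versions $S_n$ and $G_n$. We have $S'=1/2-m$ on $(-1,1)$ and $S'=0$ outside $[-1,1]$. Hence
$$|S'(u)|\le C|u-u_0|\ \text{ a.e.},\qquad S(u)\le S(u_0)-c(u-u_0)^2\ \text{ on }[-1,1].\tag{8}$$
The opposite half-line has score $-S(u)$. Since $S$ is unimodal and $S(-1)=-S(1)$, this is at most $|S(1)|<S(u_0)$. Thus $S(u_0)=1/2-\varepsilon$.

By Proposition A1(a), $\hat\varepsilon=\varepsilon(P_n)\to\varepsilon$. Moreover, any half-line with empirical error $\hat\varepsilon+o_P(1)$ is unbounded to the right, and its endpoint tends to $u_0$.

**Step 1: comparison with a step mixture.**
Put $R'=\min(R,n^{3/4})$, and let $\tilde u$ maximize $S_n$. Take $\pi_1=1-\hat\varepsilon$, $p_1(x)=\sigma(R(x-\tilde u))$ and $p_2=1-p_1$. The contrast of this mixture differs from that of the corresponding step mixture by at most $Ce^{-R|x-\tilde u|/2}$. Proposition A1(b) then gives
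$$P_n\ell_{\hat\psi}\ge-h(\hat\varepsilon)-C/R'.\tag{9}$$
By (7), $\hat\pi_1\le4/5$. Theorem 1(i) and (9) now give $\hat\pi_1\to1-\varepsilon$.

For a two-component mixture, put $L_\psi=\ln(\pi_1/\pi_2)$. From (1) and $\ln a\le a-1$,
$$\ell_\psi\le\ln\pi_2+L_\psi s-\min\{(1-L_\psi)(1-s),\ L_\psi s+1-t\}.\tag{10}$$
Apply this to $\hat\psi$, for which $L_{\hat\psi}\to L\in(0,1/2)$. Put $\gamma=\min(1-s,\,s+1-t)$. Since $P_ns\le1-\hat\varepsilon$ by Lemma 1, we get
$$P_n\ell_{\hat\psi}\le-h(\hat\varepsilon)-c(1-\hat\varepsilon-P_ns)-cP_n\gamma .$$
By (9), both $1-\hat\varepsilon-P_ns$ and $P_n\gamma$ are at most $C/R'$.

With $\hat H=\{\hat p_1>1/2\}$, we have $|s-\mathbf 1\{z=\mathbf 1_{\hat H}(x)\}|=\min(s,1-s)\le\gamma$. The error of $\hat H$ is therefore at most $\hat\varepsilon+C/R'$. Consequently
$$\hat H=(\hat u,\infty),\qquad \hat u\to u_0,\qquad S_n(\hat u)\ge\max S_n-C/R' .$$

Suppose that $R>n^{3/4}$, so that $1/R'=o(n^{-2/3})$. By (8) and Proposition A1(c) with $\lambda=n^{-1/3}$, the sequence $n^{1/3}(\hat u-u_0)$ is tight. It maximizes $n^{2/3}[S_n(u_0+\lambda\xi)-S_n(u_0)]$ in $\xi$, up to $o_P(1)$. This process converges to $2^{-1/2}B(\xi)-m_1\xi^2/2$. The argmax theorem and Brownian scaling give
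$$n^{1/3}(\hat u-u_0)\Rightarrow(2/m_1^2)^{1/3}\arg\max_v\{B(v)-v^2\}.\tag{11}$$
In the remaining analysis of $\hat\psi$, we may therefore assume $R'=R$.

**Step 2: the shape of the transition.**
We have $P_n\gamma\le C/R$. By Proposition A1(b), there is a constant $C_1\ge1$ such that each of $(\hat u,\hat u+C_1/R]$ and $[\hat u-C_1/R,\hat u)$ contains observations of both responses with $\gamma<0.1$.

Take such an observation on the right, with $z=0$. There $s<1/2$, so $s+1-t<0.1$, which gives $\hat p_1>0.9$ and $\hat p_2<0.1$. Such an observation on the left, with $z=1$, gives $\hat p_1<0.1$ and $\hat p_2>0.9$. Hence $\hat\psi$ has the form
$$p_1=\sigma(b_1v),\qquad p_2=\sigma(b_2(d-v)),\qquad v=R(x-u),\tag{12}$$
with $u=\hat u$ and with $\omega=(\pi_1,b_1,b_2,d)$ in the fixed compact set
$$\Omega=[1/2,1-\varepsilon_0]\times[1/C_1,1]^2\times[-C_1,C_1].$$
Conversely, for large $R$, (12) defines an element of $\Psi_2(R)$ whenever $u$ is near $u_0$, $\pi_1$ is near $1-\varepsilon$, $0<b_i\le1$ and $d$ is bounded.

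Write $L_\omega=\ln(\pi_1/\pi_2)$, and define $A_\omega$ and $K_\omega$ by
$$\ell_\psi(z,x)=\tfrac12\ln(\pi_1\pi_2)-A_\omega(v)+(2z-1)K_\omega(v).\tag{13}$$
Then $K_\omega(\pm\infty)=\pm L_\omega/2$. The functions $A_\omega$, $K'_\omega$ and their derivatives of any fixed order in $(\omega,v)$ are $O(e^{-c|v|})$, locally uniformly in $\omega$. To see this, write $\Lambda(a,b)=\ln a-\eta\,\sigma(-\eta)$ with $\eta=\ln(a/b)$, taking for $a$ the term with a positive limit. Then $\ln a$ converges exponentially fast, together with its derivatives, while $\eta$ grows linearly in $|v|$ and has derivatives $O(1+|v|)$.

Put
$$J(\omega)=\int A_\omega(v)\,dv,\qquad \mu_j(\omega)=\int v^jK'_\omega(v)\,dv .$$
The contrast is invariant under $(z,v,d)\mapsto(1-z,-v,-d)$. Hence $J$ and $\mu_2$ are even in $d$, and $\mu_1$ is odd in $d$.

**Step 3: local expansion.**
Writing $A_\omega$ and $K_\omega$ as integrals of their derivatives gives
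$$P_n\ell_\psi=\tfrac12\ln(\pi_1\pi_2)+\int\big[K'_\omega(v)S_n(u+v/R)+A'_\omega(v)G_n(u+v/R)\big]dv .$$
Take $\lambda=n^{-1/3}$ if $R^3/n\to\infty$, and $\lambda=1/R$ otherwise. Put $u=u_0+\lambda\xi$, $\alpha=1/(R\lambda)$ and $\nu=(n\lambda^3)^{-1/2}$. Both $\alpha$ and $\nu$ are bounded.

We have $\int K'_\omega=L_\omega$ and $\int A'_\omega=0$. For $u$ near $u_0$, we also have $PA_\omega(R(X-u))=J(\omega)/(2R)+O(e^{-cR})$. Therefore
$$P_n\ell_\psi=\tfrac12\ln(\pi_1\pi_2)+L_\omega S_n(u_0)-\frac{J(\omega)}{2R}+\lambda^2\big[N_n(\omega,\xi)+\nu Q_n(\omega,\xi)\big].\tag{14}$$
Here $N_n$ is deterministic and, with $W_n,\tilde W_n$ as in Proposition A1(c),
$$N_n=\lambda^{-2}\int K'_\omega(v)\big[S(u_0+\lambda(\xi+\alpha v))-S(u_0)\big]dv+O(R^2e^{-cR}),$$
$$Q_n=\int\big[K'_\omega(v)W_n(\xi+\alpha v)+A'_\omega(v)\tilde W_n(\xi+\alpha v)\big]dv .$$

By (8), $N_n(\omega,\xi)\le-cL_\omega\xi^2+C(1+|\xi|)$ and $N_n(\omega,0)=O(1)$. By Proposition A1(c), $\sup|Q_n|/(1+|\xi|)=O_P(1)$. Comparing $(\hat\omega,\hat\xi)$ with $(\hat\omega,0)$ shows that $\hat\xi=O_P(1)$.

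Uniformly for $\omega\in\Omega$ and bounded $\xi$, Taylor's formula gives
$$N_n=-\int K'_\omega(v)\Big[\frac{m_1}2(\xi+\alpha v)^2+\frac{m_2\lambda}6(\xi+\alpha v)^3\Big]dv+O(\lambda^2).\tag{15}$$
We used that the cubic Taylor remainder of $S$ at $u_0$ is $O(|u-u_0|^4)$ on the whole line.

If $R^3/n\to\infty$, then $\alpha\to0$ and $\nu=1$. The asymptotic equicontinuity and the growth bound in Proposition A1(c) give
$$N_n+Q_n=L_\omega[W_n(\xi)-m_1\xi^2/2]+o_P(1),$$
uniformly for $\omega\in\Omega$ and bounded $\xi$. The argmax theorem, applied to $\xi\mapsto(N_n+Q_n)(\hat\omega,\xi)/L_{\hat\omega}$, yields (11) again.

**Step 4: first order conditions when $R^3/n$ is bounded.**
Now $\alpha=1$ and $\nu=(R^3/n)^{1/2}$. A change of variable moves $\xi$ into the smooth kernels $K'_\omega$ and $A'_\omega$. Hence (15) may be differentiated twice in $(\omega,\xi)$, and the first two derivatives of $Q_n$ are $O_P(1)$ uniformly on compact sets.

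Comparing $\hat\omega$ with $(\hat\pi_1,1,1,0)$ in (14) gives $J(\hat\omega)\le J(\hat\pi_1,1,1,0)+O_P(1/R)$. By Lemma B1 and compactness,
$$\hat\omega\to\omega_0=(1-\varepsilon,1,1,0).$$
At $\hat\omega$, the derivative of (14) in $b_i$ is $-\partial_{b_i}J/(2R)+O_P(R^{-2})$, which is positive by the same lemma. Thus $\hat b_1=\hat b_2=1$.

No constraint is active on the other coordinates $\theta=(\pi_1,d,\xi)$, so the corresponding partial derivatives vanish. Multiply them by $1$, $R$ and $R^2$ respectively, and let $E_n(\theta)$ be the same rescaled gradient of $P\ell_\psi$. Since $(S_n-S)(u_0)=O_P(n^{-1/2})=o_P(\nu)$, we obtain
$$E_n(\hat\theta)=-\nu\,\big(o_P(1),\ o_P(1),\ \partial_\xi Q_n(\hat\omega,\hat\xi)\big).\tag{16}$$
By (14) and (15), $E_n$ converges in $C^1$ on compact sets to
$$E(\theta)=\Big(\frac{1-\varepsilon}{\pi_1}-\frac{\varepsilon}{\pi_2},\ \ -\tfrac12\partial_dJ,\ \ -m_1(L_\omega\xi+\mu_1)\Big).$$
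The parities in $d$ show that $E$ vanishes at $\theta_0=(1-\varepsilon,0,0)$, with Jacobian
$$\begin{pmatrix}-1/(\varepsilon(1-\varepsilon))&0&0\\0&-\frac12\partial_d^2J&0\\0&-m_1\partial_d\mu_1&-m_1L\end{pmatrix}.\tag{17}$$
This matrix is invertible by Lemma B1.

At $\omega_0$, the contrast is $\ell_1((2z-1)v)$, where
$$\ell_1(v)=\ln(1-\varepsilon)+\ln\sigma(v)-(v+L)\sigma(-v-L),\qquad \ell_1'=k .$$
So $K'_{\omega_0}$ is the even part of $k$. Using $\int v^2\sigma'(v)dv=\pi^2/3$, we find
$$\mu_2(\omega_0)=\int_0^L\Big(\frac{\pi^2}3+a^2\Big)da-\frac{2L\pi^2}3=-\frac{L(\pi^2-L^2)}3 .\tag{18}$$

**Step 5: the population maximizer.**
Steps 1 to 4 apply with $P$ in place of $P_n$, for any $R\to\infty$, on taking $R'=R$, $\lambda=1/R$ and $\nu=0$. They show that $\psi^b$ has $b_1=b_2=1$, that its $\omega$ tends to $\omega_0$, and that $E_n(\theta^b)=0$. The third equation then gives $\theta^b\to\theta_0$.

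By (15) and parity,
$$RE_n(\theta_0)=\big(O(1),\ o(1),\ -\tfrac12m_2\mu_2(\omega_0)+o(1)\big).$$
The mean value theorem and (17) give $R\xi^b\to-m_2\mu_2(\omega_0)/(2m_1L)$. With (18), this proves (i). Part (iv) follows from (i) and (11).

**Step 6: fluctuations when $R^3/n$ is bounded.**
Put
$$\Xi_n=\partial_\xi Q_n(\omega_0,0)=-(nR)^{1/2}(P_n-P)\big[(2Z-1)\,k\big((2Z-1)R(X-u_0)\big)\big].$$
This is a sum of independent centered terms bounded by $C(R/n)^{1/2}\to0$, and its variance tends to $\frac12\int k^2$. Hence $\Xi_n\Rightarrow\mathcal N(0,\frac12\int k^2)$. Also
$$\partial_\xi Q_n(\hat\omega,\hat\xi)=\Xi_n+O_P(1)|\hat\xi|+o_P(1).$$

If $\nu\to0$, the third equation in (16) gives $\hat\theta\to\theta_0$. Subtract $E_n(\theta^b)=0$ from (16) and use (17). This gives $\hat\theta-\theta^b=O_P(\nu)$ and
$$R(\hat u-u^b)=\hat\xi-\xi^b=\nu\Big(\frac{\Xi_n}{m_1L}+o_P(1)\Big).$$
The slopes of $\hat\psi$ and $\psi^b$ agree, and the intercepts are $-Ru_0-\xi$ and $Ru_0+\xi+d$. This proves (iii).

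If $\nu$ has a positive finite limit, the third equation in (16) gives $|\Xi_n|\le O_P(1)|\hat\xi|+o_P(1)$. The limit of $\Xi_n$ has no atom at zero, so $1/|\hat\xi|=O_P(1)$. As $\hat\xi=O_P(1)$ and $\xi^b\to0$, we get (ii) in this case. In the other two cases, (ii) follows from (iii) and (iv), because their limit laws have densities. □

**Corollary 3.** *Under Assumption 2, let $R_n\to\infty$.*

*(i) $n^{1/2}\|\hat\psi-\psi^b\|_2\to\infty$ in probability.*

*(ii) $\|\hat\psi-\psi^b\|_2\to0$ in probability if and only if $R_n=o(n^{1/3})$. In that case, $\|\hat\psi-\psi^b\|_2\asymp_P(R_n^3/n)^{1/2}$.*

*(iii) If $m_2\ne0$, then $\hat u-u_0\asymp_PR_n^{-2}+r_n$. The best order over all sequences $R_n\to\infty$ is $n^{-2/5}$, attained when $R_n$ is of order $n^{1/5}$.*

*Proof.* Since $\beta^b_{11}=R$,
$$R(\hat u-u^b)=(\beta^b_{10}-\hat\beta_{10})+(\beta^b_{11}-\hat\beta_{11})\hat u .$$
Thus $\|\hat\psi-\psi^b\|_2\ge R|\hat u-u^b|/\sqrt2$ when $|\hat u|\le1$. Parts (i) and (ii) follow from Theorem 2(ii) and (iii).

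For (iii), consider subsequences along which $R^2r_n$ has a limit in $[0,\infty]$. If this limit is $0$ or $\infty$, one of $u^b-u_0$ and $\hat u-u^b$ dominates the other. Otherwise $R$ is of order $n^{1/5}$, and $(\hat u-u_0)/r_n$ has a nondegenerate normal limit. □

**Remark 2:** these statements do not contradict Corollary 1 of Lopez and Milhaud (2014), but they mark its limits. Under Assumption 2, its interior point hypothesis fails on every sufficiently large box, by Theorem 2(i). Its conclusion fails along every sequence of boxes with $R_n\to\infty$.

### 4.3. A correctly specified example

**Proposition 1.** *For every $\pi_-\in(0,1/2)$, there is a mixture of two logistic regressions, with finite coefficients and weights larger than $\pi_-$, that satisfies Assumption 2 with $m_2\ne0$. For this law, $\mathbb P(\hat g=2)\to1$ whenever $R_n\to\infty$ and $pen(g)\to0$ for each $g$.*

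*Proof.* Choose $w>1/2$ such that $1-w>\varepsilon_0$ and $\varepsilon=1-w$ satisfies the inequalities of Assumption 1. Start from
$$m(x)=w\sigma(bx)+(1-w)\sigma(-bx)=\tfrac12+(w-\tfrac12)\tanh(bx/2).$$
As $b\to\infty$, $m$ tends to a step function with values $1-w$ and $w$, and $\varepsilon(P)\to1-w$.

Let $V_1$ be the largest expected log-likelihood of a single logistic regression. This expected log-likelihood is at most $-(1-w)P|\beta_0+\beta_1X|$, so its maximizers stay in a fixed compact set. Thus $V_1$ converges to the corresponding maximum for the step function. No logistic curve equals that function, so this maximum is strictly less than $-h(w)$. We can therefore fix $b$ such that Assumption 2 holds and $V_1<-h(\varepsilon(P))$.

Both properties persist for
$$m(x)=w\sigma(bx+a)+(1-w)\sigma(-b'x+a')$$
when $(a,a',b')$ is close to $(0,0,b)$. Take a small $a\ne0$, and choose $a'$ so that $m(0)=1/2$. Then $m_2=wb^2\sigma''(a)+(1-w)b'^2\sigma''(a')$ vanishes for at most one $b'>0$, which we avoid.

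By the law of large numbers and concavity, the empirical maximum for $g=1$ tends to $V_1$. For $g=2$ it is at least $-h(\varepsilon)-o_P(1)$, by (9). For $g\ge3$ it stays below $-h(\varepsilon)-c$, by (7) and Assumption 1. □

## Conclusion

For binary responses, the bound on the coefficients can determine what the $ML_{cc}E$ is. Without it, and with $\pi_-\ge\pi_*$, the two-component problem is the maximum score problem, and no smaller constant gives this for all samples. Under Assumption 2, the bound acts as an inverse bandwidth, and $n^{1/3}$ is the exact growth rate at which $\hat\psi$ ceases to approach $\psi^b$.

The reduction holds for every link and design. The rates were proved only for the logit link with one uniform covariate, and the constant $\varepsilon_0$ is not explicit. Rates in higher dimension, and binomial responses with several trials, are not treated here.

## Appendix A. Local empirical processes

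We collect standard facts, with the notation of section 4.

**Proposition A1.** *Under Assumption 2:*

*(a) $\sup_u|S_n(u)-S(u)|\to0$ almost surely.*

*(b) There are $c,C>0$ such that, for any sequence $1\le R'\le n^{3/4}$, the following holds with probability tending to one. Every interval $I$ of length $1/R'$ satisfies $P_n(X\in I)\le C/R'$. If $I\subset[-1,1]$, it also satisfies $P_n(X\in I,Z=z)\ge c/R'$ for $z=0,1$.*

*(c) Let $\lambda\to0$ and $n\lambda\to\infty$. Put*
$$W_n(v)=(n/\lambda)^{1/2}\big[(S_n-S)(u_0+\lambda v)-(S_n-S)(u_0)\big],$$
*and define $\tilde W_n$ in the same way from $G_n-G$. Each process converges weakly to $2^{-1/2}B$, uniformly on compact sets. Moreover,*
$$\sup_v\frac{|W_n(v)|+|\tilde W_n(v)|}{1+|v|}=O_P(1).$$

*Proof.* Part (a) is the Glivenko–Cantelli theorem.

For (b), partition $[-1,1]$ into $O(R')$ cells of length between $1/(4R')$ and $1/(3R')$. For each cell and response, the expected count is of order $n/R'\ge n^{1/4}$. Binomial tail bounds and a union bound show that all counts are within a factor 2 of their means, with probability tending to one.

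For (c), the processes are indexed by indicators of intervals, possibly multiplied by $2z-1$. These are VC classes. Weak convergence follows from Theorem 2.11.22 of van der Vaart and Wellner (1996), the variance at $v$ tending to $|v|/2$. For $|v|\le T$, the envelope is $\mathbf 1\{|x-u_0|\le\lambda T\}$. Their Theorem 2.14.1 then bounds the expected supremum of each process over $|v|\le T$ by $CT^{1/2}$. Summing over $T=2^j$ gives the last assertion. □

We also use the argmax theorem (van der Vaart and Wellner (1996), Theorem 3.2.2). Suppose that processes converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer. Then any tight sequence maximizing them up to $o_P(1)$ converges in law to that maximizer. The maximizer of $B(v)-v^2$ is almost surely unique and has a density (Chernoff (1964), Kim and Pollard (1990)).

## Appendix B. The optimal transition

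The function $J$ is defined through (12) and (13), and does not depend on $P$. It measures the cost of switching the two components.

**Lemma B1.** *There is an absolute constant $\varepsilon_0\in[0.4,1/2)$ such that, for each $\pi_1\in[1/2,1-\varepsilon_0]$, the unique minimizer of $J$ over $(b_1,b_2,d)\in(0,1]^2\times\mathbb R$ is $(1,1,0)$. At this point, $\partial_{b_1}J<0$, $\partial_{b_2}J<0$ and $\partial_d^2J>0$.*

*Proof.*

**Step 1: coercivity.**
For $\pi_1\in[1/2,0.6]$ we have $L_\omega<1/2$. Adding (10) over the two responses gives
$$2A_\omega\ge(1-L_\omega)\big[\min(1-p_1,1-p_2)+\min(p_1,p_2)\big]\ge\tfrac12(1-|p_1-p_2|).$$
The quantity $1-|p_1-p_2|$ is at least $\min(p_i,1-p_i)$ for each $i$. It is also at least $1/2$ for $v$ between $0$ and $d$. Therefore
$$J\ge\max\Big\{\frac{\ln2}{2b_1},\ \frac{\ln2}{2b_2},\ \frac{|d|}8\Big\}.$$
Minimizers thus exist, and they lie in a compact set independent of $\pi_1$.

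**Step 2: equal weights.**
Let $\pi_1=1/2$. Write $p_1=\sigma(\delta+\eta)$ and $p_2=\sigma(\delta-\eta)$, so that
$$2\eta=(b_1+b_2)v-b_2d,\qquad 2\delta=(b_1-b_2)v+b_2d .$$
Put $T=\tanh(\eta/2)$, $U=\tanh(\delta/2)$ and $\zeta=2\,\mathrm{artanh}(TU)$. Then $\ln(p_1/p_2)=\eta-\zeta$ and $\ln((1-p_2)/(1-p_1))=\eta+\zeta$.

We have $\Lambda(a,b)=\frac12\ln(ab)+w\tanh w$ with $w=\frac12\ln(a/b)$. Since $2A_\omega=-\Lambda(p_1,p_2)-\Lambda(1-p_1,1-p_2)$, it follows that
$$2A_\omega=\ln\Big(4\cosh\frac{\eta+\delta}2\cosh\frac{\eta-\delta}2\Big)-\sum_\pm\frac{\eta\pm\zeta}2\tanh\frac{\eta\pm\zeta}2 .$$
At $\delta=0$ this equals $2h(\sigma(\eta))$. Using $\tanh\frac{\eta\pm\zeta}2=T(1\pm U)/(1\pm T^2U)$, we obtain
$$2A_\omega-2h(\sigma(\eta))=\ln\frac{1-T^2U^2}{1-U^2}-\frac{TU(1-T^2)(\zeta-\eta T^2U)}{1-T^4U^2}.\tag{B.1}$$

This expression is even in $\eta$ and in $\delta$, so take both nonnegative. Put $\Gamma=(1-T^2)U^2/(1-T^4U^2)$. By $\ln a\ge1-1/a$, the logarithm in (B.1) is at least $\Gamma$. Convexity of artanh gives $\zeta\le U\eta$, so the subtracted term is at most $\eta T(1-T^2)\Gamma$. Finally,
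$$\eta T(1-T^2)\le\frac{2\sinh^2(\eta/2)}{\cosh^3(\eta/2)}\le\frac4{3\sqrt3}<\frac45 .$$
Thus (B.1) is at least $(1-T^2)U^2/5$. Put $J_0=\int h(\sigma(v))dv=J(1/2,1,1,0)$. Integrating in $v$ gives
$$J(1/2,b_1,b_2,d)\ge\frac{2J_0}{b_1+b_2},\qquad J(1/2,1,1,d)\ge J_0+\frac25\tanh^2(d/4).$$
These inequalities prove all the assertions at $\pi_1=1/2$.

**Step 3: nearby weights.**
The function $J$ is smooth, so the three derivative inequalities hold on a box around $(1/2,1,1,0)$. By Steps 1 and 2, all minimizers lie in this box when $\pi_1$ is close enough to $1/2$. There, $\partial_{b_i}J<0$ forces $b_1=b_2=1$. Since $J$ is even and strictly convex in $d$ on the box, $d=0$. □

## References

B. Auder, E. Gassiat, and M. A. Loum. Least squares moment identification of binary regression mixtures models. arXiv:1811.01714, 2018.

J.-P. Baudry. Estimation and model selection for model-based clustering with the conditional classification likelihood. *Electronic Journal of Statistics*, 9:1041–1077, 2015.

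C. Biernacki, G. Celeux, and G. Govaert. Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Transactions on PAMI*, 22:719–725, 2000.

P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65:273–281, 1978.

H. Chernoff. Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, 16:31–41, 1964.

Y. Hayashida and S. Sugasawa. Information gap and feasibility-aware inference in binomial logistic mixtures. arXiv:2606.15665, 2026.

J. L. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60:505–531, 1992.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

M. Li, P. Zhang, and X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.

O. Lopez and X. Milhaud. Selection of GLM mixtures: a new criterion for clustering purpose. Preprint, 2014.

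C. F. Manski. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3:205–228, 1975.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.
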